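# The Threshold for Exact Model Order Selection with Proportionally Many Sources in Compound-Gaussian Noise of Arbitrary Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count $p$ temporally white Gaussian sources from $N$ observations of dimension $m<N$, when $p$, $m-p$ and $N-m$ all grow proportionally to $N$. The noise is compound-Gaussian, with an unknown scatter matrix that has no structure. Its textures are unknown and have a limiting law without atoms. No noise-only data are available. We give an explicit quantity $\Lambda$, determined by the texture law, the smallest signal-to-noise ratio (SNR) and the dimension ratios, such that $\Lambda=1$ is the threshold for exact recovery of $p$ by estimators invariant under linear changes of coordinates. If $\Lambda>1$, an estimator built on Tyler's $M$-estimator, with a small enough tolerance, almost surely returns $p$ exactly for all large $N$. If $\Lambda<1$, no invariant estimator reliably distinguishes $p$ from $p+1$ sources of the smallest SNR, even given the textures. To first order, giving up invariance saves at most $m$ observations. The converse rests on a new lower bound for ratios of rectangular Schur polynomials. For equal-power sources in white Gaussian noise, the same bound shows that the classical spectrum-splitting condition is necessary for every estimator, boundary case aside.

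## I. Introduction

Most methods of model order selection count the eigenvalues that escape from a noise bulk. With correlated noise, they first need to learn the noise covariance. Terreaux, Ovarlez and Pascal [1] do so for elliptical noise by assuming a Toeplitz scatter matrix. They whiten the data and threshold the eigenvalues of an $M$-estimator, building on [3], [4]. The recent version [2] also treats Tyler's estimator, still with a summable Toeplitz structure and a fixed number of sources. Long-range dependent Toeplitz noise is treated in [5]. An arbitrary covariance is allowed in [6], [7], at the price of a second, source-free sample.

The limits of detection are understood for a bounded number of sources in Gaussian noise: see [8] for white noise, and [9] for invariant tests of one source under an unknown covariance. Less is known when the number of sources is proportional to the dimension. For white noise, Silverstein and Combettes [10] found when the limiting spectrum splits into a noise part and a signal part. Bai and Silverstein [11] proved that the split then gives the exact order. We know of no converse in this regime. Both hypotheses to be compared, $p$ sources and $p+1$ sources, are far from pure noise, so the finite-rank likelihood expansions do not apply.

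This article treats a proportional number of sources without structure on the scatter matrix and without source-free data. For Gaussian noise this is impossible, since the sources can be absorbed into the noise covariance. In the model of [1], however, the texture multiplies the noise and not the sources. We determine how many observations an invariant estimator needs to turn this asymmetry into the exact value of $p$.

Identification through varying power is an old idea [12], [13], and so is the comparison of two scatter matrices [14]. The contributions here are the threshold, an estimator that attains it without knowing the textures, and the converse. For the converse, we write the second difference in $p$ of the log-likelihood in terms of Schur polynomials. We then bound it using a discrete comparison principle and last passage percolation.

Section II gives the model. Section III presents the estimator, and Section IV the converse. Section V discusses the threshold and treats white noise. The main proofs are in the appendices.

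*Notations.* $A^H$ is the conjugate transpose, $\|A\|$ the spectral norm, and $n_-(A)$ the number of negative eigenvalues of a Hermitian matrix. $K,K'$ are constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(N^{-D})$ for every $D$. A random quantity is $o(1)$ if, for each $\epsilon>0$, its modulus is below $\epsilon$ w.o.p.

## II. Model and Assumptions

One observes $Y=[y_1,\dots,y_N]$, where
$$y_i=Ms_i+\sqrt{\tau_i}\,C^{1/2}x_i. \tag{1}$$
The vectors $s_i\sim\mathcal{CN}(0,I_p)$ and $x_i\sim\mathcal{CN}(0,I_m)$ are all independent. The $m\times p$ matrix $M$ has rank $p$, and $C$ is any positive definite matrix. The quantities $p$, $M$, $C$ and $\tau_i>0$ are unknown. This is the model of [1] with Gaussian speckle and temporally white sources, and without the Toeplitz and summability conditions.

The SNRs $\omega_1,\dots,\omega_p$ are the eigenvalues of $M^HC^{-1}M$. We set $\omega_j=0$ for $p<j\le m$.

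**Assumption 1.** As $N\to\infty$, $(m-p)/N\to c_0>0$ and $p/N\to c_1>0$, with $c=c_0+c_1<1$.

**Assumption 2.** The textures are deterministic, and $\frac1N\sum_i\delta_{\tau_i}$ converges weakly to a probability measure $\mu$ on $(0,\infty)$ without atoms.

**Assumption 3.** There is a fixed $\omega>0$ with $\omega_j\ge\omega$ for all $j\le p$.

No moment of $\mu$ is required, and the SNRs have no upper bound. Textures drawn independently from $\mu$ are covered by conditioning.

An estimator is *invariant* if it takes the same value at $Y$ and $GY$ for every invertible $G$. Equivalently, it depends only on the row space of $Y$. For such an estimator we may whiten and rotate, so that
$$Y\text{ has independent entries }Y_{ji}\sim\mathcal{CN}(0,\tau_i+\omega_j). \tag{2}$$

For $\tau\sim\mu$ and $\gamma>0$, define
$$h=\frac{\tau}{\tau+\gamma(\tau+\omega)},\qquad 
\Lambda=\max_{\gamma>0}\ \min_{\xi\in\mathbb R^2\setminus\{0\}}\ \frac{\mathbb E\big[(\xi_0h+\xi_1(1-h))^2\big]}{c_0\xi_0^2+c_1\xi_1^2}. \tag{3}$$
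The inner minimum is the smaller eigenvalue of a symmetric $2\times2$ matrix with positive entries. It is therefore simple, and its minimizer has entries of opposite signs. It tends to $0$ as $\gamma\to0$ or $\gamma\to\infty$, so the maximum is attained.

## III. Model Order Selection: an Invariant Approach

### A. Estimation of the textures

Tyler's estimator solves
$$\hat\Sigma=\frac1N\sum_{i=1}^N\frac{y_iy_i^H}{\hat\tau_i},\qquad \hat\tau_i=\frac1m\,y_i^H\hat\Sigma^{-1}y_i. \tag{4}$$
Almost surely it exists and is unique up to scale [15], [16]. Put $\hat t_i=\hat\tau_i/(1+\hat\tau_i)$, and fix the scale by $\frac1N\sum_i\hat t_i=\frac12$.

With proportionally many sources, $\hat\tau_i$ estimates the texture only up to an affine map.

**Theorem 1 (Convergence of the scales).** *Under Assumptions 1–3, there are deterministic $\rho_N,\kappa_N$, lying in a compact subset of $(0,\infty)$ that depends only on $(\mu,\omega,c_0,c_1)$, such that*
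$$\max_i\left|\frac{\hat\tau_i}{\kappa_N(\tau_i+\rho_N)}-1\right|\xrightarrow{a.s.}0.$$

*Proof.* See Appendix B.

### B. Weighted scatter matrices

Fix a tolerance $\eta\in(0,1)$. For $\theta_0,\dots,\theta_3\in\eta\mathbb Z\cap[-1,1]$, let
$$\beta(t)=\frac{t(t-\theta_0)}{\max(\eta,\ \theta_1+\theta_2t+\theta_3t^2)},\qquad 
\hat\Sigma_\beta=\frac1N\sum_{i=1}^N\beta(\hat t_i)\frac{y_iy_i^H}{\hat\tau_i}. \tag{5}$$
Observations with a small texture receive a negative weight. Call $\beta$ *admissible* if:

1. every eigenvalue of $\hat\Sigma^{-1}\hat\Sigma_\beta$ has modulus at least $\eta$;
2. $\dfrac{\beta(\hat t_i)}{N\hat\tau_i}\,y_i^H\hat\Sigma_\beta^{-1}y_i\le1-\eta$ for every $i$;
3. $n_-(\hat\Sigma_\beta)<m$.

The second condition ensures that deleting any one term of the sum leaves $n_-(\hat\Sigma_\beta)$ unchanged.

### C. Model order selection

Define
$$\hat p_\eta=\max\{n_-(\hat\Sigma_\beta):\ \beta\text{ admissible}\},$$
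with $\hat p_\eta=0$ if no weight is admissible. This estimator is invariant and uses neither $\mu$ nor $\omega$. Once (4) is solved, it needs $O(\eta^{-4})$ eigendecompositions.

**Theorem 2 (Exact selection).** *Let Assumptions 1–3 hold, with any sequence of matrices $C$ and $M$.*

*(i) For every $\eta\in(0,1)$, almost surely $\hat p_\eta\le p$ for all large $N$.*

*(ii) If $\Lambda>1$, there is $\eta_0=\eta_0(\mu,\omega,c_0,c_1)>0$ such that, for every fixed $\eta\le\eta_0$, almost surely $\hat p_\eta=p$ for all large $N$.*

*Proof.* See Appendix B.

## IV. Model Order Selection: a Likelihood Approach to the Converse

In this section all the SNRs equal $\omega$, and the estimator may know $\omega$ and the textures.

### A. Likelihood of the model order

Let $T=\operatorname{diag}(\tau_i)$, $a_i=\tau_i/(\tau_i+\omega)$ and $A=\operatorname{diag}(a_i)$. Let $\mathbb P_p$ be the law of the range $\mathcal R$ of $T^{-1/2}Y^H$. By (2), $\mathcal R$ is spanned by $p$ vectors $\mathcal{CN}(0,A^{-1})$ and $m-p$ vectors $\mathcal{CN}(0,I)$, all independent. In particular, $\mathbb P_p$ does not depend on $C$ or $M$.

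Let $\tilde A$ be the compression of $A$ to $\mathcal R$, with eigenvalues $\lambda_1\le\dots\le\lambda_m$. For $\alpha_1\ge\dots\ge\alpha_m>0$, let $s_{p,k}(\alpha)$ be the Schur polynomial of the rectangle with $p$ rows of length $k$. Put
$$R_{p,k}(\alpha)=\frac{s_{p-1,k}(\alpha)\,s_{p+1,k}(\alpha)}{s_{p,k}(\alpha)^2}.$$

**Lemma 1.** *Let $L_p$ be the density of $\mathbb P_p$ with respect to the uniform law on $m$-dimensional subspaces. With $k=N-m$ and $\alpha_j=1/\lambda_j$,*
$$\frac{L_{p-1}L_{p+1}}{L_p^2}=\frac{R_{p,k}(\alpha)}{R_{p,k}(1,\dots,1)}. \tag{6}$$

*Proof.* Represent subspaces by orthonormal bases $U$. We use two classical facts. First, the span of $p$ independent $\mathcal{CN}(0,B^{-1})$ vectors of $\mathbb C^n$ has density $(\det B)^p\det(U^HBU)^{-n}$. Second, for a uniform $p$-dimensional subspace of $\mathbb C^m$,
$$\mathbb E_U\det(U^HBU)^k=\frac{s_{p,k}(\text{eigenvalues of }B)}{s_{p,k}(1,\dots,1)}. \tag{7}$$
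This is Schur's lemma applied to a highest-weight matrix coefficient.

Given the span of the $p$ source vectors, $\mathcal R$ is uniform among the subspaces containing it. Hence $L_p=(\det A)^p\,\mathbb E_U\det(U^H\tilde AU)^{-N}$. Change variables to $U=\operatorname{span}(\tilde A^{-1/2}U')$, for which $\det(U^H\tilde AU)=\det(U'^H\tilde A^{-1}U')^{-1}$. The first fact gives
$$L_p=(\det A/\det\tilde A)^p\ \mathbb E_{U'}\det(U'^H\tilde A^{-1}U')^{N-m}.$$
Now apply (7). ∎

### B. A bound on Schur ratios

Under $\mathbb P_p$, both $L_{p-1}/L_p$ and $L_{p+1}/L_p$ have mean one. If their product (6) is bounded below, neither can tend to zero. The next theorem gives such a bound from macroscopic information on the spectrum alone.

**Theorem 3 (Rectangular Schur ratios).** *Let $1\le p\le m-1$ and $k\ge1$.*

*(i) $R_{p,k}(\alpha)$ lies in $(0,1)$. It is nonincreasing in $k$ and in each gap $\log(\alpha_j/\alpha_{j+1})$.*

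*(ii) For $L\ge1$ and $t_0\in(0,\frac12)$, there are $\epsilon,\delta>0$ and $m_1$ with the following property. Suppose that $m\ge m_1$, $k\ge m/L$, $t_0m\le p\le(1-t_0)m$, and*
$$\log(\alpha_{p+1-i}/\alpha_{p+i})\le Li/k\quad\text{for all integers }i\in[\epsilon m,t_0m]. \tag{8}$$
*Then $R_{p,k}(\alpha)\ge\delta m^2/k^2$.*

*Proof.* See Appendix C.

By (i) and (6), the likelihood $L_p$ is log-concave in the model order.

### C. Impossibility below the threshold

**Theorem 4 (Contiguity of neighbouring orders).** *Let Assumptions 1 and 2 hold, with all SNRs equal to $\omega$.*

*(i) If $\Lambda<1$, then $\mathbb P_p$ and $\mathbb P_{p+r}$ are mutually contiguous for every fixed integer $r$. In particular, every invariant estimator satisfies*
$$\liminf_{N\to\infty}\ \max_{p'\in\{p,p+1\}}\mathbb P_{p'}(\hat p\ne p')>0.$$

*(ii) If $(1+c)\Lambda<1$, then for every estimator, invariant or not, the worst-case error probability over these two orders and over $C,M$ has a positive lower limit.*

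*Proof.* See Appendix D.

## V. Results and Comparisons

### A. Critical number of observations

By homogeneity of (3), $N_*=N/\Lambda$ depends to first order only on $m$, $p$, $\mu$ and $\omega$. It is the critical sample size for invariant estimators. By Theorem 4(ii), other estimators need at least $N_*-m$ observations, to first order.

The $2\times2$ matrix in (3) has determinant $\operatorname{Var}(h)/(c_0c_1)$ and trace $\mathbb Eh^2/c_0+\mathbb E(1-h)^2/c_1$. Thus $\Lambda>0$ under Assumption 2, and a number of observations proportional to $m$ suffices at every fixed SNR. A constant texture would give $\Lambda=0$.

If $\mu$ is supported away from zero, then as $\omega\to0$,
$$\operatorname{Var}(h)\sim h_1^2(1-h_1)^2\,\omega^2\operatorname{Var}(1/\tau),\qquad h_1=\frac1{1+\gamma},$$
uniformly in $\gamma$. Dividing the determinant by the trace and maximizing over $h_1$ yields
$$N_*\sim\frac{\big((m-p)^{1/3}+p^{1/3}\big)^3}{\omega^2\operatorname{Var}(1/\tau)}.$$
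Because of the cube root, even a small proportion of sources matters. Relative to the limit $p/m\to0$, the numerator is multiplied by about $1.78$ at $p=m/100$, and by $4$ at $p=m/2$.

Our theorems do not cover $c_1=0$. Setting $c_1=0$ and letting $\gamma\to0$ in (3) formally gives the condition $(1-c)\,\mathbb E\sigma^2>(\mathbb E\sigma)^2$, with $\sigma=1+\omega/\tau$. For two-valued $\sigma$, this is the Fisher matrix threshold of [6], [7]. It also has the form of the weak recovery threshold for phase retrieval with column-unitary matrices [17].

### B. White Gaussian noise

Theorem 3 also gives a converse in the setting of [10], with no restriction on the estimator.

**Theorem 5 (Splitting is necessary).** *Let Assumption 1 hold, with $C=I$, $\tau_i=1$, and $M=\sqrt\omega\,U$ for a uniformly distributed $m\times p$ isometry $U$. If*
$$\omega^2<\Big(c_0^{1/3}+\big(c_1(1+\omega)^2\big)^{1/3}\Big)^3, \tag{9}$$
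*then the laws of $Y$ with $p$ and $p+r$ sources are mutually contiguous for every fixed $r$.*

*Proof.* See Appendix D.

Under the reverse strict inequality the spectrum splits, and [11] gives the exact order.

## VI. Conclusion

Texture variation can replace both structural assumptions and source-free data. Under Assumptions 1–3, invariant estimators can recover a proportional model order exactly if $\Lambda>1$, and cannot guarantee it if $\Lambda<1$. The results are asymptotic. They leave open the case $\Lambda=1$, the calibration of $\eta$ at finite sizes, and whether non-invariant estimators can succeed when $1/(1+c)\le\Lambda<1$.

## Appendix A. Inertia of a Weighted Gram Matrix

Three standard facts are used throughout. A Gaussian matrix of size $O(N)$ with independent centred entries of bounded variance has norm $O(\sqrt N)$ w.o.p. Lipschitz functions of Gaussian vectors concentrate. If $z\sim\mathcal{CN}(0,\Sigma)$ is independent of $B$, and $\|B\|,\|\Sigma\|$ are bounded, then $z^HBz=\operatorname{tr}(B\Sigma)+o(N)$.

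The next lemma is a form of exact separation [11] and of the band mass formula of [18]. We prove the version needed here.

**Lemma 2.** *Let $Z=[z_1,\dots,z_N]$ be $m\times N$, with $m\le N$ and independent entries $\mathcal{CN}(0,\sigma_{ji})$, $\sigma_{ji}\le K$. For deterministic $b_i\in[-K,K]$, put*
$$H=\frac1N\sum_ib_iz_iz_i^H,\qquad \hat r_i=1-\frac{b_i}Nz_i^HH^{-1}z_i.$$

*(a) Suppose that deterministic real numbers $g_j,r_i$, with $0<|g_j|\le K$ and $0<r_i\le K$, satisfy uniformly*
$$\frac1{g_j}=\frac1N\sum_i\sigma_{ji}b_ir_i+o(1),\qquad \frac1{r_i}=1+\frac{b_i}N\sum_j\sigma_{ji}g_j+o(1). \tag{10}$$
*Suppose also that the matrix $F_{ji}=\frac1N|g_j|\sigma_{ji}|b_i|r_i$ has $\|F\|\le1-1/K$. Then w.o.p. $\|H^{-1}\|\le K'$, where $K'$ depends only on $K$, and $n_-(H)=\#\{j:g_j<0\}$. Moreover $\max_i|\hat r_i-r_i|=o(1)$.*

*(b) W.o.p. the following implication holds: if $\|H^{-1}\|\le K$ and $\min_i\hat r_i\ge1/K$, then*
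$$n_-(H)=\#\Big\{j:\sum_i\sigma_{ji}b_i\hat r_i<0\Big\}.$$

*Proof.* Let $J$ be the diagonal matrix of the signs $J_i$ of the $b_i$, with sign $+1$ at zero. Let $Q=Z\operatorname{diag}(|b_i|/N)^{1/2}$ and
$$\mathcal L=\begin{pmatrix}0&Q\\Q^H&-J\end{pmatrix}=\operatorname{diag}(d)+\mathcal X,$$
where $\mathcal X$ is the off-diagonal part. Let $\mathcal S$ be the matrix of variances of the entries of $\mathcal X$. Its entries are $O(1/N)$.

By Schur complementation, $n_-(\mathcal L)=n_-(H)+\#\{i:J_i=1\}$, and the last $N$ diagonal entries of $\mathcal L^{-1}$ are $-J_i\hat r_i$. W.o.p., a bound on either of $\|\mathcal L^{-1}\|$ and $\|H^{-1}\|$ gives a bound on the other.

Write $D_f=\operatorname{diag}(f)$. Call a real vector $f$ a *stable $\epsilon$-solution with constant $K$* if
$$\|f\|_\infty\le K,\qquad\|1/f-d+\mathcal Sf\|_\infty\le\epsilon,\qquad\|D_{|f|}\mathcal SD_{|f|}\|\le1-1/K.$$
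Under the hypotheses of (a), $f=(g_j,\,-J_ir_i)$ is a stable $o(1)$-solution.

*Step 1: a deterministic stable solution determines the inertia.* Write $\mathcal X=\sum_s\zeta_sA_s$, with independent standard real Gaussians $\zeta_s$ and Hermitian $A_s$. Let $\ell=\sum_sA_s\otimes l_s$, where the $l_s$ are the creation operators on the full Fock space, so that $l_s^*l_{s'}=\delta_{ss'}$. Then $\ell^*D_f\ell=D_{\mathcal Sf}$.

We use [19, Theorem 2.10]. For any deterministic Hermitian $A_0$, with probability at least $1-e^{-x^2}$, the spectrum of $A_0+\mathcal X$ lies within
$$O\big(\sqrt{v\varsigma}\,(\log N)^{3/4}+vx\big)$$
of the spectrum of $A_0+\ell+\ell^*$. Here $\varsigma^2=\|\mathbb E\mathcal X^2\|=O(1)$, and $v^2=O(1/N)$ is the norm of the covariance matrix of the entries.

For $t\in[0,1]$, let $\mathcal L_t=D_f^{-1}+t^2D_{\mathcal Sf}+t\mathcal X$. Completing the square as in [20], its free counterpart equals
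$$(1+tD_f\ell)^*\,D_f^{-1}\,(1+tD_f\ell).$$
Moreover,
$$\|(D_f\ell)^n\|^2=\|(\mathcal SD_f^2)^n\mathbf 1\|_\infty\le K'(1-1/K)^{n-1}.$$
The inequality uses stability and $\|\mathcal S\|_{2\to\infty}=O(N^{-1/2})$. The free counterpart therefore has an inverse bounded uniformly in $t$.

Apply the quoted theorem on a fixed fine grid of values of $t$. W.o.p., all the $\mathcal L_t$ have bounded inverses, so they all have the inertia of $\mathcal L_0=D_f^{-1}$. Since $\|\mathcal L-\mathcal L_1\|\le\epsilon$, for $\epsilon$ small in terms of $K$ we obtain, w.o.p.,
$$\|\mathcal L^{-1}\|\le K',\qquad n_-(\mathcal L)=\#\{k:f_k<0\}.$$

*Step 2: a spectral gap produces a stable solution.* Fix a small $\epsilon>0$, and let $e$ be the expected diagonal of $(\mathcal L-\mathrm i\epsilon)^{-1}$. By concentration, the actual diagonal is $e+o(1)$ in sup norm. Gaussian integration by parts gives
$$\big(d_k-\mathrm i\epsilon-(\mathcal Se)_k\big)e_k=1+o(1).$$

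Suppose that $\|\mathcal L^{-1}\|\le K$ at some point of the concentration event. At that point, $e$ is within $2K^2\epsilon$ of the real diagonal of $\mathcal L^{-1}$. Hence $1/K'\le|e_k|\le K'$ and $0<\operatorname{Im}e_k\le2K^2\epsilon$. Taking imaginary parts,
$$\mathcal S\operatorname{Im}e=\frac{\operatorname{Im}e}{|e|^2}-\epsilon+o(1)\le\Big(1-\frac1{K'}\Big)\frac{\operatorname{Im}e}{|e|^2}.$$
The Schur test gives $\|D_{|e|}\mathcal SD_{|e|}\|\le1-1/K'$. Thus the deterministic vector $\operatorname{Re}e$ is a stable $K'\epsilon$-solution, with a constant $K'$ independent of $\epsilon$.

Take $\epsilon$ small and apply Step 1. Under the conditions in (b), the last $N$ entries of $\operatorname{Re}e$ have the signs $-J_i$. Its $j$th entry, for $j\le m$, is bounded and has reciprocal $\frac1N\sum_i\sigma_{ji}b_i\hat r_i+O(\epsilon)$. This proves (b).

*Step 3: uniqueness.* Two stable $\epsilon$-solutions satisfy $f-f'=ff'\,\mathcal S(f-f')+O(\epsilon)$ entrywise. By the arithmetic-geometric mean inequality, $\chi=|f-f'|/\sqrt{|ff'|}$ satisfies
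$$\chi\le\tfrac12\big(D_{|f|}\mathcal SD_{|f|}+D_{|f'|}\mathcal SD_{|f'|}\big)\chi+O(\epsilon).$$
Stability gives $\|\chi\|_2=O(\epsilon\sqrt N)$, and substituting back gives $\|\chi\|_\infty=O(\epsilon)$.

In (a), Step 1 gives the first two conclusions. Steps 2 and 3, with $\epsilon$ arbitrarily small, give the third. ∎

## Appendix B. Proofs of Theorem 1 and Theorem 2

We work in the coordinates (2).

### A. Proof of Theorem 1

We first balance the variance profile, as in biwhitening [21]. We then use an expansion argument in the spirit of [22].

*1) Balancing.* For $\rho>0$, put $e_i=\rho/(\tau_i+\rho)$, with mean $\bar e$. Divide column $i$ of $Y$ by $\sqrt{\tau_i+\rho}$, and rescale each row to have mean variance one. The resulting matrix $Z$ has variances
$$\sigma_{ji}=(1-\vartheta_j)\frac{1-e_i}{1-\bar e}+\vartheta_j\frac{e_i}{\bar e},\qquad \vartheta_j=\frac{\omega_j\bar e}{\rho(1-\bar e)+\omega_j\bar e}.$$
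Every column also has mean variance one if $\frac1m\sum_j\vartheta_j=\bar e$.

For $\rho\le1$, the left side is bounded below by Assumptions 1–3, while $\bar e$ is small for small $\rho$. For large $\rho$, $\bar e$ is close to one, while the left side is at most $p/m$. So there is a solution $\rho=\rho_N$ in a fixed compact subset of $(0,\infty)$. For this choice, $\min(e_i,1-e_i)\le\sigma_{ji}\le K$.

Apply Lemma 2(a) with $b_i=1$ and $r_i=1/g_j=1-m/N$. Here $\|F\|\le\sqrt{m/N}$. W.o.p., $H_0=ZZ^H/N$ has a bounded inverse, and the projection $P=Z^H(ZZ^H)^{-1}Z$ satisfies $\max_i|P_{ii}-c|=o(1)$.

Let $H_{(i)}$ and $H_{(il)}$ be obtained from $H_0$ by deleting one or two columns of $Z$. They too have bounded inverses: set the corresponding weights to $0$ and the corresponding $r$'s to $1$.

*2) Expansion.* We claim that, for some $\delta>0$, w.o.p. every $i$ has at least $2N/3$ indices $l\ne i$ with $|P_{li}|^2\ge\delta/N$.

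We have $\sqrt NP_{li}=(1-P_{ii})\zeta_l$, where $\zeta_l=N^{-1/2}z_l^HH_{(i)}^{-1}z_i$. Given the columns other than $z_i$, the vector $\zeta$ is Gaussian with a covariance of bounded norm.

Let $\Sigma_l$ be the covariance of $z_l$. By Assumption 2, $\Sigma_l\succeq I/K$ for $l$ in a deterministic set $\mathcal I$ of at least $0.9N$ indices. For $l\in\mathcal I\setminus\{i\}$, the Sherman–Morrison formula bounds the conditional variance of $\zeta_l$ below by
$$\frac1{KN}\big\|\Sigma_i^{1/2}H_{(il)}^{-1}z_l\big\|^2=\frac1{KN}\operatorname{tr}\big(\Sigma_iH_{(il)}^{-1}\Sigma_lH_{(il)}^{-1}\big)+o(1)\ge\frac1{K'},$$
since $\operatorname{tr}\Sigma_i=m$. For fixed $\delta_1>0$, the function $\frac1N\sum_{l\in\mathcal I\setminus\{i\}}(2-|\zeta_l|/\delta_1)_+$ therefore has conditional mean $O(\delta_1^2)$. It is also $O(N^{-1/2})$-Lipschitz. Concentration with $\delta_1$ small proves the claim.

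*3) Comparison.* Put $w_i=(\tau_i+\rho)/\hat\tau_i$. By (4), the projection onto $\operatorname{diag}(w)^{1/2}\operatorname{range}(P)$ has all its diagonal entries equal to $m/N$. Hence
$$w_i|v_i|^2\le\frac mN\sum_lw_l|v_l|^2\qquad\text{for all }v\in\operatorname{range}(P).$$
Let $i$ maximize $w_i$, and let $v$ be the $i$th column of $P$. Then
$$\sum_l(1-w_l/w_{\max})|P_{li}|^2\le P_{ii}-\frac NmP_{ii}^2=o(1).$$
The orthogonal complement is $\operatorname{diag}(w)^{-1/2}\operatorname{range}(I-P)$. The same argument there, for $i'$ minimizing $w$, gives
$$\sum_l(1-w_{\min}/w_l)|P_{li'}|^2=o(1).$$
The two sets of indices from part 2 share at least $N/3$ elements. For one of these, both $1-w_l/w_{\max}$ and $1-w_{\min}/w_l$ are $o(1)$. So $w_{\max}/w_{\min}=1+o(1)$.

Finally, let
$$t(\tau)=\frac{\kappa_N(\tau+\rho_N)}{1+\kappa_N(\tau+\rho_N)},\qquad t_i=t(\tau_i),$$
where $\kappa_N$ is defined by $\frac1N\sum_it_i=\frac12$. By Assumption 2, $\kappa_N$ stays in a compact subset of $(0,\infty)$, and the derivative of this average in $\log\kappa_N$ is bounded below. The normalization of the $\hat t_i$ then gives $w_i=1/\kappa_N+o(1)$ uniformly. Borel–Cantelli completes the proof. ∎

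### B. Proof of Theorem 2(i)

By the preceding proof, a single congruence transforms $\hat\Sigma$ and all the $\hat\Sigma_\beta$ into $H_0+o(1)$ and $H_\beta+o(1)$ in norm, where
$$H_\beta=\frac1N\sum_i\beta(t_i)z_iz_i^H.$$
There are finitely many weights $\beta$. W.o.p., each admissible one satisfies the conditions of Lemma 2(b), with a constant depending on $\eta$. Therefore
$$n_-(\hat\Sigma_\beta)=\#\Big\{j:\sum_iq_i(\tau_i+\omega_j)<0\Big\},\qquad q_i=\frac{\beta(t_i)\hat r_i}{\tau_i+\rho}.$$

Suppose this number exceeds $p$. Then it counts an index with $\omega_j=0$, so $\sum_iq_i\tau_i<0$. By (5), either all the $q_i$ are nonpositive, or there is $\tau_0>0$ with $q_i(\tau_i-\tau_0)\ge0$ for all $i$. In both cases $\sum_iq_i<0$. Then every index $j$ is counted, which contradicts the third admissibility condition. ∎

### C. Proof of Theorem 2(ii)

*1) The optimal function.* Let $\gamma$ attain the maximum in (3). Write the inner minimizer as $(\xi_0,-\xi_1)$ with $\xi_0,\xi_1>0$, and put $\phi=\xi_0h-\xi_1(1-h)$. The eigenvector equations are
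$$\mathbb E[\phi h]=\Lambda c_0\xi_0,\qquad\mathbb E[\phi(1-h)]=-\Lambda c_1\xi_1. \tag{11}$$
Since $\partial h/\partial\log\gamma=-h(1-h)$, stationarity in $\gamma$ gives $\mathbb E[\phi h(1-h)]=0$. Now
$$\phi=\xi_0-(\xi_0+\xi_1)(1-h)=-\xi_1+(\xi_0+\xi_1)h,$$
so
$$\mathbb E[\phi^2h]=\Lambda c_0\xi_0^2,\qquad\mathbb E[\phi^2(1-h)]=\Lambda c_1\xi_1^2. \tag{12}$$

*2) A stable solution.* Put $D(\tau)=\tau+\gamma(\tau+\omega)$. Divide column $i$ of $Y$ by $\sqrt{D(\tau_i)}$, and multiply each row $j\le p$ by $\sqrt{\gamma\omega/\omega_j}$. The result differs from $Z$ by row and column factors that are bounded above and below.

Let $h_i,\phi_i$ be the values of $h,\phi$ at $\tau_i$, and let $d_j=\gamma(1-\omega/\omega_j)\in[0,\gamma]$ for $j\le p$. The new variances, and our choice of $g_j$, are
$$\begin{aligned}
\sigma'_{ji}&=h_i, & g_j&=\frac1{\Lambda c_0\xi_0} &&(j>p),\\
\sigma'_{ji}&=1-h_i-d_jh_i, & g_j&=\frac{-1}{\Lambda(c_1\xi_1+d_jc_0\xi_0)} &&(j\le p).
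\end{aligned}$$
Define
$$\ell_i=\frac1N\sum_j\sigma'_{ji}g_j,\qquad r_i=1-\phi_i\ell_i,\qquad b_i=\phi_i/r_i.$$
We have $-\xi_1\le\phi_i\le\xi_0$ and, up to $o(1)$, $-1/(\Lambda\xi_1)\le\ell_i\le1/(\Lambda\xi_0)$. So $r_i\ge1-1/\Lambda-o(1)$, and all these quantities are bounded. Equations (10) follow from (11).

The matrix $F$ is entrywise at most its value for $d_j=0$. By (12), the entries of $F|\phi|$ are at most $\xi_0+o(1)$ for $j>p$ and $\xi_1+o(1)$ for $j\le p$. Hence
$$(F^TF|\phi|)_i\le|\phi_i|\Big(\frac{h_i}\Lambda+\frac{1-h_i}\Lambda+o(1)\Big).$$
The columns of $F$ with $\phi_i=0$ vanish, so the Schur test gives $\|F\|^2\le1/\Lambda+o(1)$. By Lemma 2(a), w.o.p. the weighted matrix has a bounded inverse, exactly $p$ negative eigenvalues, and $\hat r_i\ge1/K$ for all $i$.

*3) Approximation in the family (5).* Up to a bounded congruence with bounded inverse, this matrix is $\frac1N\sum_i\beta_*(t_i)z_iz_i^H$, where
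$$\beta_*(t(\tau))=\frac{(\tau+\rho)\,D(\tau)\phi(\tau)}{D(\tau)^2r(\tau)}.$$
Here $r(\tau)$ is defined for all $\tau\ge0$ by the formulas of part 2, and obeys the same bounds.

The function $D\phi$ is affine in $\tau$, negative at $0$, and positive somewhere by (11). The function $D^2r$ is a polynomial of degree at most two, comparable to $(1+\tau)^2$ on $[0,\infty)$. Changing variable to $t$ and multiplying by a positive factor bounded above and below, we obtain
$$\beta_*(t)=\frac{t(t-\theta_0)}{\theta_1+\theta_2t+\theta_3t^2},\qquad \theta_0,\dots,\theta_3\in[-1,1],$$
with a denominator at least $1/K$ on $[t(0),1]$.

Rounding the parameters to the grid changes the weights by $O(\eta)$. It therefore changes the matrix and the $\hat r_i$ by $O(\eta)$. All the constants depend only on $(\mu,\omega,c_0,c_1)$. For small $\eta$, the rounded weight is w.o.p. admissible and gives $n_-(\hat\Sigma_\beta)=p$. Together with (i), this proves (ii). ∎

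## Appendix C. Proof of Theorem 3

### A. Monotonicity

Kirillov's identity [23], which is the Desnanot–Jacobi identity for the Jacobi–Trudi determinant, states that
$$s_{j,k}^2=s_{j-1,k}\,s_{j+1,k}+s_{j,k-1}\,s_{j,k+1}.$$
Let $\Delta_j,\Delta_k$ denote centred second differences. Put $u=-\Delta_j\log s$ and $w=-\Delta_k\log s$, so that $R_{j,k}=e^{-u_{j,k}}$. For $1\le j\le m-1$ and $k\ge1$,
$$e^{-u_{j,k}}+e^{-w_{j,k}}=1,\qquad\Delta_ku=\Delta_jw. \tag{13}$$
In particular $R_{j,k}\in(0,1)$. The boundary values are $u_{j,0}=0$ and $w_{0,k}=w_{m,k}=0$.

The branching rule gives
$$\frac{s_{j,k}(\alpha)}{(\alpha_1\cdots\alpha_j)^k}=\sum_{\pi:\ \pi_1\le k}s_\pi(\alpha_1^{-1},\dots,\alpha_j^{-1})\,s_\pi(\alpha_{j+1},\dots,\alpha_m), \tag{14}$$
where $\pi$ ranges over partitions. If the $\alpha_j$ are distinct, the Cauchy identity shows that (14) has a finite positive limit as $k\to\infty$. Hence
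$$u_{j,k}=k\log(\alpha_j/\alpha_{j+1})+O(1)\quad\text{as }k\to\infty. \tag{15}$$

Let $\alpha'$ have gaps at least as large as those of $\alpha$, and fix an integer $l\ge0$. Put
$$D_{j,k}=u_{j,k}(\alpha)-u_{j,k+l}(\alpha'),\qquad E_{j,k}=w_{j,k+l}(\alpha')-w_{j,k}(\alpha).$$
By (13), $D$ and $E$ have the same sign, and $\Delta_kD+\Delta_jE=0$. Their positive parts therefore satisfy
$$\Delta_kD^++\Delta_jE^+\ge0.$$
Indeed, where $D>0$, each term is at least the corresponding term for $D$ or $E$. Elsewhere, both terms are nonnegative.

Sum over $1\le j\le m-1$. The second terms telescope to $-E^+_{1,k}-E^+_{m-1,k}\le0$. So $\Phi(k)=\sum_jD^+_{j,k}$ is convex. It vanishes at $k=0$, and it is bounded by (15). A bounded convex sequence is nonincreasing, so $\Phi\equiv0$. This proves (i) for distinct variables, and continuity gives the general case.

### B. Lower bound

Choose $\epsilon$ so that $\log(t_0/(2\epsilon))\ge6L(1+L)+1$. By (i), it suffices to prove the bound after increasing the gap $\log(\alpha_p/\alpha_{p+1})$ by $\epsilon m/k$. We do so.

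On the grid $\{1,\dots,p\}\times\{1,\dots,m-p\}$, place the independent geometric weights
$$\big\lfloor \mathcal E_{ij}\big/\log(\alpha_{p+1-i}/\alpha_{p+j})\big\rfloor,$$
where the $\mathcal E_{ij}$ are independent standard exponentials. Let $G$ be the largest total weight of an up-right path between opposite corners.

By the Robinson–Schensted–Knuth correspondence [24], [25], $\mathbb P(G\le l)$ equals (14) at $(j,k)=(p,l)$, multiplied by a factor independent of $l$. Thus $f(l)=-\log\mathbb P(G\le l)$ satisfies $\Delta f(l)=w_{p,l}$. By (i) and (13), this second difference is positive and nonincreasing in $l$.

*1) $f(k-1)$ is large.* For each integer $0\le r\le\epsilon m$, consider the cells $(i,i+r)$ with $\epsilon m\le i\le t_0m/2$. They lie on an up-right path. By (8), their logarithmic parameters are at most $3Li/k$, including the added gap.

Rounding loses at most $m\le Lk$ in total. So $G\le k$ forces
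$$\sum_i\frac{\mathcal E_{i,i+r}}i\le3L(1+L)\quad\text{for every }r.$$
For large $m$, each sum has mean at least twice this bound, and its coefficients are at most $1/(\epsilon m)$. By Chernoff's inequality, each of these events has probability at most $e^{-\delta_1m}$, with $\delta_1=\delta_1(L,t_0)>0$. They are independent. Hence
$$f(k-1)\ge\delta_1\epsilon m^2.$$

*2) $f$ is small further on.* Every weight is at most $k\mathcal E_{ij}/(\epsilon m)$. There are at most $2^m$ paths, each with fewer than $m$ cells. A sum of $m$ standard exponentials exceeds $4m$ with probability at most $2^me^{-2m}$. So $f(k_1)\le1$ for $k_1=\lceil4k/\epsilon\rceil$ and large $m$.

*3) Conclusion.* By convexity, $f(2k_1-1)-f(2k_1)\le1/k_1$. Summing second differences twice gives
$$\begin{aligned}
f(k-1)&=f(2k_1)+(2k_1-k+1)\big[f(2k_1-1)-f(2k_1)\big]+\sum_{l=k}^{2k_1-1}(l-k+1)\,w_{p,l}\\
&\le3+4k_1^2\,w_{p,k}.
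\end{aligned}$$
For large $m$, it follows that $w_{p,k}\ge\delta_2m^2/k^2$, with $\delta_2=\delta_2(L,t_0)>0$. Since $R_{p,k}=1-e^{-w_{p,k}}$ and $m/k\le L$, (ii) follows. ∎

## Appendix D. Proofs of Theorem 4 and Theorem 5

### A. The spectrum has no gap at index $p$

Let $a=\tau/(\tau+\omega)$, so that $h=a/(a+\gamma)$. Let $\nu_N=\frac1N\sum_j\delta_{\lambda_j}$.

**Lemma 3.** *In the setting of Theorem 4, suppose that $\Lambda<1$ and that the law of $a$ dominates a positive multiple of Lebesgue measure on $(0,1)$. Then every subsequence has a further subsequence along which, under $\mathbb P_p$, $\nu_N$ converges almost surely to a deterministic measure $\nu$ without atoms. There is $x_0\in(0,1)$ with $\nu([0,x_0])=c_1$, and near $x_0$ the measure $\nu$ dominates a positive multiple of Lebesgue measure.*

*Proof.* In the coordinates (2), let $Z=YT^{-1/2}$. Let $\Pi_0,\Pi_1$ be the coordinate projections onto the noise rows and the source rows. Then $\sqrt{a_i}\,z_i$ has covariance $a_i\Pi_0+\Pi_1$.

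The number of $\lambda_j$ below $x$ is $n_-(Z(A-x)Z^H)$. It changes by at most two when one column is resampled. By the bounded differences inequality, $\nu_N\to\nu$ almost surely along any subsequence where $\mathbb E\nu_N\to\nu$. Interlacing with $A$ shows that $\nu$ has no mass at $0$ or $1$.

*1) Limiting equations.* Put $W=ZZ^H/N$. For small $\delta$, the columns with $a_i\ge\delta$ have variances in $[1,1/\delta]$, and their proportion is close to one, hence larger than $c$. Two facts follow, both w.o.p.

First, $W\succeq I/K$, even after a column is removed. This is the usual small-ball and net argument applied to those columns.

Second, for each $\epsilon>0$, at most $\epsilon N$ eigenvalues of $W$ exceed a constant $K_\epsilon$. Thus every orthogonal projection $\Pi$ satisfies
$$\operatorname{tr}(\Pi W^{-1})\ge(\operatorname{rank}\Pi-\epsilon N)/K_\epsilon. \tag{16}$$

For $\operatorname{Im}x>0$, put $H=\frac1NZ(A-x)Z^H$. In a suitable basis of $\mathcal R$, $H=W^{1/2}(\tilde A-x)W^{1/2}$. So $\frac1N\operatorname{tr}(\Pi_0H^{-1})$ and $\frac1N\operatorname{tr}(\Pi_1H^{-1})$ are Stieltjes transforms of positive measures dominated by $K\nu_N$.

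Fix a typical realization, and extract limits $\nu_0,\nu_1\le K\nu$, with Stieltjes transforms $u(x),v(x)$. By (16), both measures are nonzero, and every atom of $\nu$ is an atom of $\nu_0+\nu_1$.

Let $H_{(i)}$ be $H$ without its $i$th term. The Sherman–Morrison formula gives, for $l=0,1$,
$$\operatorname{tr}\Pi_l=\sum_i\frac{(a_i-x)\,z_i^H\Pi_lH_{(i)}^{-1}z_i/N}{1+(a_i-x)\,z_i^HH_{(i)}^{-1}z_i/N}.$$
Multiply each numerator and denominator by $a_i$, and replace the quadratic forms by their conditional means. The difference $H^{-1}-H_{(i)}^{-1}$ has rank one and bounded norm. With
$$\psi(a)=a+(a-x)(ua+v),\qquad q(a)=\frac{a-x}{\psi(a)},$$
we obtain
$$\mathbb E[uaq]=c_0,\qquad\mathbb E[vq]=c_1,\qquad\mathbb E[a/\psi]=1-c. \tag{17}$$
The passage to the limit is valid because $|\psi(a)|\ge\operatorname{Im}x\operatorname{Im}v>0$. We carry it out for a countable dense set of $x$ and extend by continuity. The third equation follows from $a/\psi=1-uaq-vq$.

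We have $\operatorname{Im}(1/q)\ge a\operatorname{Im}u+\operatorname{Im}v$. Taking imaginary parts in $\mathbb E[aq]=c_0/u$ and $\mathbb Eq=c_1/v$ gives
$$\mathbb E\big[a|q|^2(a\operatorname{Im}u+\operatorname{Im}v)\big]\le\frac{c_0\operatorname{Im}u}{|u|^2},\qquad
\mathbb E\big[|q|^2(a\operatorname{Im}u+\operatorname{Im}v)\big]\le\frac{c_1\operatorname{Im}v}{|v|^2}.$$
By Cauchy–Schwarz,
$$(\xi_0a+\xi_1)^2\le(a\operatorname{Im}u+\operatorname{Im}v)\Big(\frac{\xi_0^2a}{\operatorname{Im}u}+\frac{\xi_1^2}{\operatorname{Im}v}\Big).$$
Hence, for all real $\xi_0,\xi_1$,
$$\mathbb E\big[|q|^2(\xi_0a+\xi_1)^2\big]\le\frac{c_0\xi_0^2}{|u|^2}+\frac{c_1\xi_1^2}{|v|^2}. \tag{18}$$
In particular, the three integrands in (17) are bounded in $L^2$, uniformly in $x$.

*2) Boundary values.* Let $x\to x_0\in(0,1)$ along any sequence in the upper half-plane. Along a subsequence, the unit vector proportional to $(u,v,1)$ converges to some $(u_*,v_*,w_*)$.

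The polynomial $w_*a+(a-x_0)(u_*a+v_*)$ is nonzero, since $x_0\ne0$. The law of $a$ has no atoms, so the integrands in (17) converge almost surely. By the $L^2$ bound, they also converge in mean. Their means are nonzero, so $u_*,v_*,w_*$ are all nonzero.

Thus $u$ and $v$ have finite nonzero limits along the subsequence. These limits satisfy (17), and by Fatou's lemma they satisfy (18). It also follows that $\nu_0+\nu_1$, and hence $\nu$, has no atoms.

Choose $x_0$ with $\nu([0,x_0])=c_1$, and suppose that the last claim of the lemma fails. By Stieltjes inversion, the imaginary part of the transform of $\nu$ tends to zero along some sequence $x\to x_0$. Since $\nu_0,\nu_1\le K\nu$, we obtain *real* nonzero numbers $u,v$ satisfying (17) and (18) at $x_0$. From now on they are fixed constants.

The function $a/\psi$ is square integrable for Lebesgue measure, so $\psi$ has no zero in $(0,1]$. Also $\psi(0)=-x_0v\ne0$ and $\psi(x_0)=x_0>0$. So $\psi>0$ on $[0,1]$. We now rule out both sign patterns.

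*3) The case $uv<0$.* For $\gamma>0$, put $\phi=(a+\gamma)q$ and $\xi=(1/u,\gamma/v)$. By (17) and (18),
$$\mathbb E\big[\phi\,(\xi_0h+\xi_1(1-h))\big]=c_0\xi_0^2+c_1\xi_1^2\ge\mathbb E\phi^2.$$
By Cauchy–Schwarz, the quotient in (3) is at least one at this $\xi$.

For the minimizer in (3), the ratio of the second entry to the first is negative and continuous in $\gamma$. It tends to $-\infty$ as $\gamma\to0$ and to $0$ as $\gamma\to\infty$. So it equals $\gamma u/v$ for some $\gamma$. For that $\gamma$, our $\xi$ is the minimizer, and $\Lambda\ge1$. This is a contradiction.

*4) The case $uv>0$.* Fix $t\in(0,1)$. Keep $\lfloor t(m-p)\rfloor$ noise rows and $\lfloor tp\rfloor$ source rows of $ZA^{1/2}$. Their variances are $a_i$ and $1$, respectively. Take $g_j=u/c_0$ on the noise rows, $g_j=v/c_1$ on the source rows, and
$$r_i=1-t+\frac{ta_i}{\psi(a_i)},\qquad b_i=\frac{q(a_i)}{r_i}.$$
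Then (17) gives (10), and (18) gives $\|F\|^2\le t+o(1)$. By Lemma 2(a), the form $\sum_ia_ib_i|\zeta_i|^2$ is w.o.p. definite, with the sign of $u$, on a subspace of $\mathcal R$ of dimension at least $tm-2$.

As $t\to1$, $a_ib_i\to a_i-x_0$ uniformly on $\{a_i\ge\delta\}$. Restrict to the vectors $\zeta$ that vanish on the other coordinates, and apply the min-max principle. Let $N\to\infty$, then $t\to1$, then $\delta\to0$. We get $\nu([0,x_0))=0$ if $u>0$, and $\nu((x_0,1])=0$ if $u<0$. These masses are $c_1$ and $c_0$, so this too is a contradiction. ∎

### B. Proof of Theorem 4

*(i)* Add $\lfloor\delta N\rfloor$ observations whose values $a_i$ are equally spaced in $(0,1)$. This increases $\Lambda$ by at most $\delta/\min(c_0,c_1)$, so $\Lambda<1$ still holds for small $\delta$. The original row space is a function of the enlarged one. It therefore suffices to treat the enlarged model, to which Lemma 3 applies.

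Along a subsequence given by that lemma, there are $K$ and $t_0>0$ such that, almost surely,
$$\log(\lambda_{p+i}/\lambda_{p+1-i})\le Ki/N+o(1)\quad\text{uniformly for }1\le i\le t_0m.$$
Take $k=N-m$ and a large fixed $L$. Then (8) holds for large $N$, for every fixed $\epsilon>0$. By Theorem 3 and (6),
$$\frac{L_{p-1}}{L_p}\cdot\frac{L_{p+1}}{L_p}\ge\delta_0>0$$
with $\mathbb P_p$-probability tending to one.

Since $L_{p-1}/L_p$ has mean one, Markov's inequality gives $\mathbb P_p(L_{p+1}/L_p<x)\le x/\delta_0+o(1)$ for each $x>0$. Hence every event $B$ satisfies
$$\mathbb P_p(B)\le\frac x{\delta_0}+\frac{\mathbb P_{p+1}(B)}x+o(1). \tag{19}$$
Every subsequence has a further subsequence on which (19) holds. So $\mathbb P_p$ is contiguous to $\mathbb P_{p+1}$, and by the same argument to $\mathbb P_{p-1}$. The assumptions are unchanged when $p$ is shifted by a constant, which gives mutual contiguity for every fixed $r$. The error bound follows by taking $B=\{\hat p=p\}$.

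*(ii)* We use the familiar reading of a conjugate prior as fictitious observations. Add $m$ observations $Y_0$, whose textures also have limiting law $\mu$. The enlarged model has parameter $(1+c)\Lambda<1$.

The matrix $Y_0^{-1}Y$ is an invariant statistic of $[Y_0,Y]$. Given $Y_0$, it follows (1) with scatter matrix $Y_0^{-1}CY_0^{-H}$, mixing matrix $Y_0^{-1}M$, and the same SNRs. So $\hat p(Y_0^{-1}Y)$ is an invariant estimator in the enlarged model, and its error probability is at most the worst-case error probability of $\hat p$. Apply (i). ∎

### C. Proof of Theorem 5

Let $(\ell_0,\ell_1)=(1,1+\omega)$ and
$$X(\zeta)=\zeta+\sum_{l=0}^1\frac{c_l\ell_l\,\zeta}{\zeta-\ell_l}.$$
We use the following facts from [26]. The limiting spectral law of $YY^H/N$ has a continuous density on $(0,\infty)$. This density vanishes at $x$ exactly when $\zeta(x)$ is real, where $\zeta(x)$ is the boundary value of the upper half-plane solution of $X(\zeta)=x$. The images under $X$ of the real intervals where $X'>0$ lie outside the support.

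Taking imaginary parts in $X(\zeta)=x$ gives $\sum_lc_l\ell_l^2/|\zeta-\ell_l|^2\le1$. So a real boundary value has $X'(\zeta)\ge0$. On $(\ell_0,\ell_1)$, the minimum of this sum is the right side of (9) divided by $\omega^2$, which exceeds one.

A real $\zeta(x)$ therefore lies on one of the two unbounded increasing branches of $X$. These give only points at or beyond the ends of the spectrum. Hence the density is positive at the quantile corresponding to the $p$th largest eigenvalue.

With $B=\frac\omega{1+\omega}YY^H$, the likelihood relative to pure noise is
$$L_p=(1+\omega)^{-Np}\,\mathbb E_U\exp\operatorname{tr}(U^HBU).$$
Let $\alpha^{(k)}$ be the eigenvalues of $e^{B/k}$. Because the density is positive, there are $L$ and $t_0$ such that, for each fixed $\epsilon$ and with probability tending to one, (8) holds for $\alpha^{(k)}$ simultaneously for all $k$.

At fixed $N$, $\det(U^He^{B/k}U)^k\to\exp\operatorname{tr}(U^HBU)$ as $k\to\infty$, uniformly in $U$. The Weyl dimension formula gives
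$$R_{p,k}(1,\dots,1)=\frac{p(m-p)}{(k+p)(k+m-p)}\le\frac{m^2}{k^2}.$$
By (7) and Theorem 3(ii),
$$\frac{L_{p-1}L_{p+1}}{L_p^2}=\lim_{k\to\infty}\frac{R_{p,k}(\alpha^{(k)})}{R_{p,k}(1,\dots,1)}\ge\delta$$
with probability tending to one. Contiguity follows as in (19). ∎
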